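# How Many Samples Does Minimax-Q Need to Learn an Equilibrium? A Sharp Horizon Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax-Q is the basic model-free algorithm for two-player zero-sum Markov games. Consider its synchronous version on a $\gamma$-discounted game, and write $H=\frac1{1-\gamma}$. Existing theory certifies an $\varepsilon$-Nash equilibrium after $\widetilde O(H^7/\varepsilon^2)$ samples per state-action triple. We determine the horizon exponent under the best nonincreasing learning rates. (1) With geometrically decaying rates, $\widetilde O(H^{9/2}/\varepsilon^2)$ samples per triple suffice. (2) For every $\alpha>0$, no nonincreasing schedule succeeds with $H^{9/2-\alpha}/\varepsilon^2$ samples per triple, even on games of size polynomial in $H$. Learning an equilibrium is therefore strictly harder for minimax-Q than estimating the Q-function, which we show takes $\widetilde O(H^4/\varepsilon^2)$ samples per triple. For constant learning rates, the exponent for equilibria is $5$. The lower bound rests on a game in which sampling noise preserves an old error that the noiseless iteration would smooth away.

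**Keywords:** minimax-Q learning, zero-sum Markov games, Nash equilibrium, sample complexity, effective horizon, learning rates, lower bound

## 1 Introduction

Minimax-Q (Littman, 1994) extends Q-learning to the zero-sum Markov games of Shapley (1953). It replaces the maximum in the Q-learning update with the value of a matrix game. When training ends, the players use equilibrium strategies of the learned matrices. Its asymptotic convergence has long been known (Littman and Szepesvári, 1996).

We study the synchronous setting, where every iteration draws one transition for each state-action triple. General results on contractive stochastic approximation give an $\varepsilon$-accurate Q-function after $\widetilde O(H^5/\varepsilon^2)$ iterations (Wainwright, 2019; Chen et al., 2020). The usual conversion from Q-functions to strategies multiplies the error by $H$, so the resulting guarantee for equilibria is $\widetilde O(H^7/\varepsilon^2)$. Model-based methods need only $\widetilde O(H^3/\varepsilon^2)$ samples per triple (Zhang et al., 2020). This leaves two questions:

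> *How many samples does minimax-Q need before its strategies form an approximate equilibrium?*
>
> *How much can be gained by tuning its learning rates?*

| source | learning rates | Q-function | output strategies |
|---|---|---|---|
| Wainwright (2019); Chen et al. (2020) | constant or rescaled linear | $H^5/\varepsilon^2$ | $H^7/\varepsilon^2$ (by conversion) |
| Li et al. (2024), one player only | constant or rescaled linear | $H^4/\varepsilon^2$ | $H^6/\varepsilon^2$ (by conversion) |
| **Theorem 1** | geometric | $H^4/\varepsilon^2$ | $H^{9/2}/\varepsilon^2$ |
| **Theorem 2** (lower bound) | any nonincreasing | | $H^{9/2-o(1)}/\varepsilon^2$ |
| **Theorem 3** | constant | | $H^5/\varepsilon^2$ (tight) |

*Table 1: Samples per triple, with logarithmic factors omitted.*

### 1.1 Main contributions

- With geometrically decaying learning rates, minimax-Q outputs an $\varepsilon$-Nash equilibrium after $\widetilde O(H^{9/2}/\varepsilon^2)$ iterations. No uniqueness or gap condition is needed. This improves the available guarantee by a factor of $H^{5/2}$.
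- No nonincreasing schedule lowers the exponent $9/2$, even if it is chosen with knowledge of $H$, $\varepsilon$ and the number of iterations.
- Constant, rescaled linear and polynomial rates all need $\widetilde\Omega(H^5/\varepsilon^2)$ iterations. Geometric decay thus saves a factor of $\sqrt H$.

### 1.2 Related works

**Learning in zero-sum Markov games.** Lee (2023) gives finite-time bounds for the Q-function error of minimax-Q through switching systems. Pérolat et al. (2015) study how approximation errors propagate to strategies. Cubic horizon dependence is attained by other algorithms, using an empirical model (Zhang et al., 2020) or, in turn-based games, variance reduction (Sidford et al., 2020).

**Single-agent Q-learning.** Li et al. (2024) show that estimating the Q-function takes $\widetilde\Theta(H^4/\varepsilon^2)$ iterations. They extend the total variance argument of Azar et al. (2013) to a changing sequence of greedy policies, and our Lemma 1 is the two-player version of that step. Wang (2026) concentrates Q-learning iterates around their mean by bounded differences, whereas we need a variance-sensitive bound. Bonnerjee et al. (2026) analyze the Q-function error under rates that decay to zero. Using a self-loop to turn a value error into a policy loss is classical (Bertsekas and Tsitsiklis, 1996).

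**Averaged fixed-point iterations.** Averaging a nonexpansive map reduces its residual at rate $n^{-1/2}$ (Baillon and Bruck, 1996; Cominetti et al., 2014). Bravo and Cominetti (2024) treat stochastic errors. The coupling in Lemma 4 is a continuous-time form of the recursion in these works, combined here with total variance.

## 2 Background and algorithms

**Discounted zero-sum Markov games.** Each state $s$ in a finite set has finite action sets $\mathcal A_s$ for the maximizer and $\mathcal B_s$ for the minimizer. Let $\mathcal Z$ be the set of triples $z=(s,a,b)$. Each triple has a reward $r(z)\in[0,1]$ and a transition law $P(\cdot\mid z)$. Write $(\operatorname{val}Q)(s)$ for the value of the matrix game $Q(s,\cdot,\cdot)$. The operator $\mathcal TQ=r+\gamma P\operatorname{val}Q$ is a $\gamma$-contraction in the sup norm. Its fixed point is $Q^\star$, and $V^\star=\operatorname{val}Q^\star$.

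For stationary strategies $\mu$ and $\nu$, let $V^{\mu,\dagger}$ and $V^{\dagger,\nu}$ be their values against best responses. The pair is an $\varepsilon$-Nash equilibrium if
$$\mathsf{gap}(\mu,\nu):=\max_s\big\{V^{\dagger,\nu}(s)-V^{\mu,\dagger}(s)\big\}\le\varepsilon .$$

**Synchronous minimax-Q.** Draw $s_t(z)\sim P(\cdot\mid z)$ independently over $t$ and $z$. With $V_t=\operatorname{val}Q_t$ and deterministic rates $\eta_t\in(0,1]$, update
$$Q_t(z)=(1-\eta_t)Q_{t-1}(z)+\eta_t\big\{r(z)+\gamma V_{t-1}(s_t(z))\big\}.$$
After $T$ iterations, output any equilibria $(\mu_T(s),\nu_T(s))$ of the matrices $Q_T(s,\cdot,\cdot)$. The total sample size is $|\mathcal Z|T$. If $0\le Q_0\le H$, then $0\le Q_t\le H$ for all $t$.

## 3 Main results: sample complexity of synchronous minimax-Q

### 3.1 An upper bound under geometric decay

**Theorem 1.** *Let $\delta\in(0,1)$, $\varepsilon\in(0,1]$, $\gamma\in[1/2,1)$ and $0\le Q_0\le H$. For sufficiently large universal constants $c_1,c_2$, set $L=c_1\log(|\mathcal Z|HT/\delta)$ and*
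$$\eta_t=\frac{\sqrt H}{T}\big(\sqrt H L^2\big)^{1-t/T}.\tag{1}$$
*With probability at least $1-\delta$:*

*(a) if $T\ge c_2L^3H^4/\varepsilon^2$, then $\|Q_T-Q^\star\|_\infty\le\varepsilon$;*

*(b) if $T\ge c_2L^5H^{9/2}/\varepsilon^2$, then $\mathsf{gap}(\mu_T,\nu_T)\le\varepsilon$.*

### 3.2 A matching lower bound

**Theorem 2.** *For every $\alpha>0$ there are constants $H_0$ and $C$ with the following property. Suppose that $H\ge H_0$, $H^{-1/\alpha}\le\varepsilon\le1$ and*
$$T\le H^{9/2-\alpha}/\varepsilon^2 .$$
*For any rates $1\ge\eta_1\ge\dots\ge\eta_T>0$, there is a game with $|\mathcal Z|\le H^C$ on which minimax-Q with $Q_0=0$ has $\mathsf{gap}(\mu_T,\nu_T)>\varepsilon$ with probability at least $1/4$.*

**Remark 1.** The hard games have polynomial size, so the logarithms in Theorem 1 do not affect the comparison. The two theorems identify the exponent as $9/2$. The construction uses both players, and Theorem 2 makes no claim about single-agent problems.

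### 3.3 Conventional learning rates

**Theorem 3.** *(a) In the setting of Theorem 1, the constant rate $\eta_t\equiv HL^2/T$ gives $\mathsf{gap}(\mu_T,\nu_T)\le\varepsilon$ with probability at least $1-\delta$ once $T\ge c_2L^3H^5/\varepsilon^2$.*

*(b) Suppose that $\eta_t$ is nonincreasing, $t\eta_t$ is nondecreasing, $Q_0=0$, $\varepsilon\le1$ and $H$ is large. If $T(1+\log T)\le cH^5/\varepsilon^2$ for a small universal $c>0$, then on some three-state instance the gap exceeds $\varepsilon$ with probability at least $3/32$.*

Part (b) covers constant, rescaled linear and polynomial rates $t^{-\omega}$ with $\omega\le1$. The proof is in Appendix D.

## 4 Key analysis ideas

### 4.1 Vector and matrix notation

Inequalities, squares and absolute values of vectors are entrywise, and $\|\cdot\|$ is the sup norm. The symbol $\lesssim$ hides a constant factor. Let $P_t$ be the sampled transition matrix of iteration $t$, and put
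$$\Delta_t=Q_t-Q^\star,\qquad \mathcal N\Delta=\mathcal T(Q^\star+\Delta)-Q^\star,$$
$$\sigma^2=P(V^\star)^2-(PV^\star)^2,\qquad \varsigma^2=\sigma^2+H,\qquad \Phi=7H^2-(PV^\star)^2 .$$

### 4.2 Proof outline for Theorem 1

**From residuals to equilibria.** Let $e=\|\mathcal TQ_T-Q_T\|$. For every $s$ and $b$,
$$V_T(s)\le\mu_T(s)^\top(r+\gamma PV_T)(s,\cdot,b)+e.$$
Iterating gives $V_T\le V^{\mu_T,\dagger}+He$. The symmetric argument for $\nu_T$ yields the standard bound
$$\mathsf{gap}(\mu_T,\nu_T)\le2H\|\mathcal TQ_T-Q_T\|.\tag{2}$$

**Basic decomposition.** For a bounded input path $\xi$, let $X=\Gamma\xi$ be the solution of
$$X(\tau)=\xi(\tau)+\int_0^\tau e^{-(\tau-u)}\mathcal NX(u)\,du .\tag{3}$$
By contraction, $\sup\|\Gamma\xi-\Gamma\xi'\|\le H\sup\|\xi-\xi'\|$.

Define the effective time $\tau_t=-\sum_{i\le t}\log(1-\eta_i)$. The path that equals $\Delta_t$ on $[\tau_t,\tau_{t+1})$ solves (3) with
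$$\xi(\tau_t)=e^{-\tau_t}\Delta_0+\sum_{i\le t}e^{-(\tau_t-\tau_i)}\eta_i\gamma(P_i-P)V_{i-1}.\tag{4}$$
Between grid points, this input changes by $O(\eta_{t+1}H)$.

**Total variance.** The first two lemmas control the response to an input of size proportional to $\varsigma$.

**Lemma 1.** *If $\|\Delta\|,\|\Delta'\|\le1$, there is a nonnegative matrix $M$ with row sums $\gamma$ such that*
$$\mathcal N\Delta-\mathcal N\Delta'=M(\Delta-\Delta')\qquad\text{and}\qquad\varsigma^2+M\Phi\le\Phi .$$

**Lemma 2.** *(a) Suppose that $\Gamma\xi$ and $\Gamma\xi'$ are bounded by $1$. For each $(\tau,z)$ there are vectors $d(u)\ge0$ with*
$$(\Gamma\xi-\Gamma\xi')(\tau,z)=(\xi-\xi')(\tau,z)+\int_0^\tau\langle d(u),\xi(u)-\xi'(u)\rangle\,du,$$
$$\|d(u)\|_1\le e^{-(\tau-u)/H},\qquad \varsigma^2(z)+\int_0^\tau\langle d(u),\varsigma^2\rangle\,du\le7H^2 .$$
*(b) If $|\xi|\le a\varsigma$ and $7aH^{3/2}\le1/4$, then $\|\Gamma\xi\|\le7aH^{3/2}$.*

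**Slow variation and smoothing.** The rates (1) satisfy
$$\frac{\sqrt H}{T}\le\eta_t\le\frac{HL^2}{T},\qquad0\le\eta_t-\eta_{t+1}\le\frac{L\eta_t}{T},\qquad\sum_t\eta_t\ge20HL.\tag{5}$$
Set $v=H^{5/4}/\sqrt T$.

**Lemma 3.** *Assume (5) and $T\ge c_2L^3H^4$. With probability at least $1-\delta/2$, whenever $\tau_t,\tau_{t'}\ge\tau_T/2$,*
$$\|\Delta_t\|\lesssim\frac{L^{3/2}H^2}{\sqrt T}\qquad\text{and}\qquad\|\Delta_t-\Delta_{t'}\|\lesssim L^{3/2}v\big(H^{1/4}+|\tau_t-\tau_{t'}|\big).$$

The error thus consists of a slow drift and a fluctuation of order $vH^{1/4}$. The last $\sqrt H$ units of effective time reduce the effect of this fluctuation on the residual by a factor $H^{1/4}$. They add noise of order only $v$.

**Lemma 4.** *Assume (1) and $T\ge c_2L^3H^4$. With probability at least $1-\delta$, the bounds of Lemma 3 hold and $\|\mathcal TQ_T-Q_T\|\lesssim L^{5/2}v$.*

Lemma 3 gives Theorem 1(a). Lemma 4 and (2) give Theorem 1(b). All four lemmas are proved in Appendix B.

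### 4.3 Proof outline for Theorem 2

The hard game creates an error while the learning rate is still large, and delivers it to a decision state just before the algorithm stops. An ordinary chain of $H$ states would spread this error over $\sqrt H$ units of effective time. We build a chain that keeps its width at $H^{1/4}$, using rare pulses of sampling noise as time markers.

Fix an integer $k_\star$ such that $\beta:=1/(k_\star+1)\le\min\{\alpha/8,1/10\}$. Then $T\le H^{9/2-8\beta}/\varepsilon^2$. Constants may now depend on $\alpha$. *Negligible* means smaller than every power of $H$ as $H\to\infty$. In the lower-bound proofs, effective time is $\tau_t=\sum_{i\le t}\eta_i$, and statements about iterates on an interval refer to the grid points in it.

**Signals.** Introduce absorbing states $\oplus,\odot,\ominus$ with rewards $1,\frac12,0$. Their estimates are $2b_t,b_t,0$, where $b_t=\frac H2\big(1-\prod_{i\le t}(1-\eta_i/H)\big)$. Every other reward is $\frac12$ plus an *offset*, which is zero unless specified. The *signal* of a state is the function $\tau_t\mapsto V_t(s)-b_t$.

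Define the filter
$$(\mathsf Ef)(\tau_t)=(1-\eta_t)(\mathsf Ef)(\tau_{t-1})+\eta_tf(\tau_{t-1}),\qquad(\mathsf Ef)(0)=0.$$
If a triple has offset $o$ and leads deterministically to a state with signal $f$, then its entry $Q_t(z)-b_t$ equals $\mathsf E(o+\gamma f)(\tau_t)$.

**Lemma 5.** *The conclusion of Theorem 2 holds unless*
$$\tau_T\ge H/16\qquad\text{and}\qquad\eta_t\lesssim1/H\ \text{ whenever }\tau_t\ge\tau_T-H/32.\tag{6}$$

Assume (6) from now on. Then $b_t\gtrsim H$ during the last $H/32$ units of time. Set
$$\rho=\lceil\log^2H\rceil,\quad R=\lceil\log^3H\rceil,\quad w=\lceil\log^6H\rceil,\quad K=\lceil H^\beta\rceil,\quad U=10Kw,\quad J=15U,$$
$$W=\lceil H^{1/4}\rceil,\qquad A=\varepsilon H^{\beta-3/4},\qquad g=AU/W^2 .$$

**Construction of the hard instance.** A *circuit* is a part of the game with an input state and an output state. Play moves from output to input, so signals move from input to output. We use three circuits.

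1. A **hold** of slope $\lambda$ and length $J$ is a chain of $J$ states. At each one, the maximizer either exits to the input or moves to the next state, if there is one. Every action has offset $\lambda$.

2. A **generator** of height $h$ and leak $p$ has lines $j=0,\dots,q$.
   - Its output state is a $2\times(q+1)$ matrix game. Every entry of row 1 leads to line $0$. Entry $j$ of row 2 leads to line $j$, with offset $h$ for $j=0$ and $-h$ otherwise.
   - Each line starts with an $R\times R$ game. Its off-diagonal entries loop back, and its diagonal entries lead to a one-action state belonging to that line.
   - For $j\ge1$, this one-action state moves to each of $\oplus,\ominus$ with probability $p/2$. Otherwise, and always for $j=0$, it enters a chain of $\rho$ one-action states that leads to the input.

3. A **relay** of level $0$ is a single one-action state. In a relay of level $\ell\ge1$ and parameter $a\ge1$, put $\kappa=100ag$ and $h=4\kappa J$. Play proceeds as follows.
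   - The maximizer chooses $i\in\{1,\dots,N\}$.
   - At the next state, the minimizer chooses a multiple $\lambda$ of $A/H^2$ with $|\lambda|\le2aA/W$. The offset is $-2\lambda U-h$.
   - Play passes through $K$ relays of level $\ell-1$ and parameter $C_0a$, then a hold of slope $\lambda$ and length $J$. Each pair $(i,\lambda)$ has its own copies of these circuits.
   - Play passes through generator $i$, of height $h$, and reaches the input.

Here $C_0$ is a large universal constant, and $q,N$ are chosen in Appendix C. We use one relay of level $k_\star$ and parameter $16$.

For a state $s$, let $d(s)$ be the length of the longest simple path to $s$ from this relay's output. Let $n(s)$ be one plus the number of generators fully traversed on the way, which is the same for all paths. Inside the relay,
$$d(s)\lesssim wH^{1-\beta}\qquad\text{and}\qquad n(s)\le H^{1-\beta}.$$
A generator with output $s$ is given the leak $p=H^{-\beta/2}/n(s)$. All offsets are $o(1)$, so all rewards lie in $[0,1]$.

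**Relays delay a signal without spreading it.** Bounds on the signal of $s$ are understood on the window
$$I(s)=\big[\tau_T-\sqrt H-w\,d(s),\ \tau_T-n(s)\big]\subset[\tau_T-H/64,\tau_T].$$
The symbols $\preceq,\succeq$ allow an additive error of $O(A/H)$ per state and $O(A(p+w/H))$ per generator, summed along the worst path through the circuit. The leaks along a path sum to $O(H^{-\beta/2}\log H)$, so the total error is $o(A)$.

Let $\mathcal K(a)$ be the class of Lipschitz functions $F:\mathbb R\to\mathbb R$ such that, almost everywhere,
$$|F|\le aA,\qquad|F'|\le aA/W,\qquad|F'(x)-F'(y)|\le ag\ \text{ for }|x-y|\le U.$$
Let $F^{[r]}(x)$ and $F_{[r]}(x)$ be the supremum and infimum of $\mathbb EF(x+Y)$ over centered random variables with $|Y|\le r$.

**Lemma 6.** *Fix constants $a,k$ and $\ell\le k_\star$. A level-$\ell$ relay with parameter $a$ can be built with polynomial size so that the following holds with probability at least $1-H^{-k}$. There is a deterministic delay $D_\ell$ with $K^\ell\le D_\ell\lesssim wK^\ell$ such that its input $f$ and output $x$ satisfy, for all $F\in\mathcal K(a)$,*
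$$f\le F\ \Longrightarrow\ x\preceq F^{[3w]}(\cdot-D_\ell),\qquad\qquad f\ge F\ \Longrightarrow\ x\succeq F_{[3w]}(\cdot-D_\ell).$$

We feed the relay a bump of height $A$ and width of order $W$. Its output then falls by about $A$ during the last $O(W)$ units of time. This makes a self-loop costing order $A/W$ per step look optimal, at a loss of order $HA/W\asymp\varepsilon H^\beta$. Appendix C gives the full proof.

## 5 Concluding remarks

Under the best nonincreasing learning rates, synchronous minimax-Q learns an equilibrium with horizon exponent $9/2$. This is larger than the exponent $4$ that suffices for its Q-function, and smaller than the exponent $5$ of constant rates. Our upper and lower bounds differ by a factor $H^{o(1)}$. We have not treated nonmonotone or data-dependent rates, Markovian samples, or the best exponent for games of bounded size.

## Appendix A. Probabilistic tools

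**(T1) Strong approximation** (Sakhanenko, 1984, specialized to bounded variables). Let $X_1,\dots,X_T$ be independent and centered, with $|X_i|\le b$. They can be coupled with independent $Y_i\sim N(0,\operatorname{Var}X_i)$ so that, for a universal $c>0$,
$$\mathbb E\exp\Big(\frac cb\max_k\Big|\sum_{i\le k}(X_i-Y_i)\Big|\Big)\le1+\sqrt T .$$

**(T2) Gaussian concentration** (see Ledoux, 1996). Let $F$ be a functional of a multidimensional Brownian motion $B$. If $|F(B+\int k)-F(B)|\le b\|k\|_{L^2}$ for all $k$, then $\mathbb P(|F-\mathbb EF|\ge bu)\le2e^{-u^2/2}$.

**(T3) Freedman's inequality** (Freedman, 1975). Consider a martingale with increments bounded by $b$ and predictable variance at most $s^2$. It is $O(s\sqrt L+bL)$ with probability at least $1-2e^{-L}$.

**(T4)** For deterministic $a$, with probability $1-O(Te^{-L})$,
$$\sup_{\tau\le T}\Big|\int_0^\tau e^{-(\tau-u)}a(u)\,dB(u)\Big|\lesssim\sqrt L\,\sup|a| .$$
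This follows from the Gaussian tail at integer times and the reflection principle between them.

## Appendix B. Upper bounds for minimax-Q (Theorem 1)

The choice of $c_1$ covers all union bounds over triples and iterations.

### B.1 Proof of Lemma 1

Fix a state. Let $(\mu,\nu)$ and $(\mu',\nu')$ be equilibria of $Q=Q^\star+\Delta$ and $Q'=Q^\star+\Delta'$ there. Then
$$\mu'^\top(Q-Q')\nu\le\operatorname{val}Q-\operatorname{val}Q'\le\mu^\top(Q-Q')\nu'.$$
Hence $\operatorname{val}Q-\operatorname{val}Q'=\langle\pi,Q-Q'\rangle$ for a mixture $\pi$ of $\mu'\otimes\nu$ and $\mu\otimes\nu'$. Moreover, $\mu^\top Q^\star\nu'\ge\operatorname{val}Q-1\ge V^\star-2$, and likewise for $(\mu',\nu)$.

Let $\Pi$ average over actions according to these mixtures, and set $M=\gamma P\Pi$. Since $r\le1$, we have $\gamma\Pi PV^\star\ge V^\star-3$. Jensen's inequality gives
$$\gamma\Pi(PV^\star)^2\ge(\gamma\Pi PV^\star)^2\ge(V^\star-3)_+^2\ge(V^\star)^2-6H.$$
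Therefore $M\Phi\le7H^2-H-P(V^\star)^2=\Phi-\varsigma^2$. ∎

### B.2 Proof of Lemma 2

Put $Y=\Gamma\xi-\xi$ and $Y'=\Gamma\xi'-\xi'$. With the matrices $M(u)$ from Lemma 1,
$$\tfrac{d}{du}(Y-Y')=(M-I)(Y-Y')+M(\xi-\xi').$$
The fundamental matrix $G(\tau,u)$ of $M-I$ is nonnegative and has row sums $e^{-(\tau-u)/H}$. The representation in (a) holds with $d(u)$ equal to row $z$ of $G(\tau,u)M(u)$.

Let $\Psi=\Phi-\varsigma^2\ge0$. Lemma 1 says that $M\varsigma^2\le(I-M)\Psi$. Since $\partial_uG=G(I-M)$,
$$\int_0^\tau GM\varsigma^2\,du\le\Psi-G(\tau,0)\Psi\le\Psi .$$
This proves (a).

For (b), take $\xi'=0$ and use $\varsigma\le\varsigma^2/\sqrt H$. As long as $\|Y\|\le3/4$, we have $\|\Gamma\xi\|\le1$. Part (a) then bounds both $\|Y\|$ and $\|\Gamma\xi\|$ by $7aH^{3/2}\le1/4$. Since $Y$ is continuous and starts at $0$, these bounds hold at all times. ∎

### B.3 Proof of Lemma 3

**Step 1: concentration under Gaussian noise.** Let $a(u)=\eta_t/\sqrt{\tau_t-\tau_{t-1}}$ on $[\tau_{t-1},\tau_t)$, so that $a(u)=\sqrt{\eta_t}(1+O(\eta_t))$. By (5),
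$$a\le\sqrt{\eta_1},\qquad|a(u+x)-a(u)|\lesssim\frac{L(1+x)}{H^{1/4}\sqrt T}.\tag{7}$$
For independent Brownian motions $B_z$, define
$$\xi^G(\tau,z)=\gamma\sigma(z)\int_0^\tau e^{-(\tau-u)}a(u)\,dB_z(u).$$
Clip this input at $\pm a_0\varsigma(z)$, where $a_0=C\sqrt{\eta_1L}$, and let $X^G$ be the resulting solution of (3). By (T4), no clipping occurs with high probability. By Lemma 2(b), always $\|X^G\|\le1/4$.

Shifting $B$ by $\int k$ changes the clipped input at $(u,z)$ by at most $\sqrt{\eta_1}\,\varsigma(z)\bar k_z(u)$, where $\bar k_z(u)=\int_0^ue^{-(u-y)}|k_z(y)|\,dy$. Both $\sup\bar k$ and $\|\bar k\|_{L^2}$ are at most $\|k\|_{L^2}$. Apply Lemma 2(a), Cauchy–Schwarz and $d^2\le d$. The change in $X^G(\tau,z)$ is $O(H\sqrt{\eta_1}\|k\|_{L^2})$. By (T2), at all grid times,
$$\|X^G-\mathbb EX^G\|\lesssim H\sqrt{\eta_1L}\le L^{3/2}vH^{1/4}.\tag{8}$$

**Step 2: variation of the mean.** Fix $x\ge0$ and $\tau\ge\tau_T/2$ with $\tau+x\le\tau_T$. Let $X'$ be the copy of $X^G$ driven by $B'=B(\cdot+x)-B(x)$. Both $X^G(\cdot+x)$ and $X'$ solve equations of the form (3). When neither is clipped, their inputs differ at time $u$ by
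$$e^{-u}X^G(x)+\gamma\sigma\int_0^ue^{-(u-y)}\big(a(y+x)-a(y)\big)\,dB'(y).$$
In Lemma 2(a), the first term contributes at most $3e^{-\tau/H}\le1/T$. By (7), (T4) and $\varsigma\le\varsigma^2/\sqrt H$, the second contributes $O(L^{3/2}v(1+x))$. The exceptional event has probability at most $1/T$, and both solutions are bounded. Thus
$$\|\mathbb EX^G(\tau+x)-\mathbb EX^G(\tau)\|\lesssim L^{3/2}v(1+x).\tag{9}$$

**Step 3: additive sampling noise.** Put $n_t=\gamma(P_t-P)V^\star$ and
$$\widetilde\Delta_t=(1-\eta_t)\widetilde\Delta_{t-1}+\eta_t\big(\mathcal N\widetilde\Delta_{t-1}+n_t\big),\qquad\widetilde\Delta_0=0.$$
Apply (T1) independently to each triple, and interpolate the Gaussian sums by Brownian bridges. With high probability,
$$\sup_{u,z}\Big|\sum_{\tau_i\le u}\eta_in_i(z)-\gamma\sigma(z)\int_0^ua\,dB_z\Big|\lesssim\eta_1HL .$$
Integration by parts gives the same bound for the difference between $\sum_{i\le t}e^{-(\tau_t-\tau_i)}\eta_in_i$ and $\xi^G(\tau_t)$. These sums are at most $1$, so $\|\widetilde\Delta_t\|\le H$ by contraction.

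The piecewise constant path of $\widetilde\Delta$ therefore solves (3) with an input within $O(\eta_1HL)$ of $\xi^G$. This input is bounded by $2a_0\varsigma$. Lemma 2(b) and contraction give
$$\|\widetilde\Delta_t\|\le14a_0H^{3/2}\lesssim\frac{L^{3/2}H^2}{\sqrt T},\qquad\|\widetilde\Delta_t-X^G(\tau_t)\|\lesssim\eta_1H^2L\le L^{3/2}vH^{1/4}.\tag{10}$$

**Step 4: the actual iterates.** Let $\widetilde V_t=\operatorname{val}(Q^\star+\widetilde\Delta_t)$ and $e_t=\Delta_t-\widetilde\Delta_t$. Then
$$e_t=(1-\eta_t)e_{t-1}+\eta_t\gamma P_t(V_{t-1}-\widetilde V_{t-1})+\eta_tm_t,\qquad m_t=\gamma(P_t-P)(\widetilde V_{t-1}-V^\star).$$
Define $\zeta_t=(1-\eta_t)\zeta_{t-1}+\eta_tm_t$ with $\zeta_0=0$. Apply (T3) to the increments multiplied by $\mathbf 1\{\|\widetilde\Delta_{t-1}\|\le1\}$. On the event (10), this gives $\max_t\|\zeta_t\|\lesssim\sqrt{\eta_1L}$. Also,
$$\|e_t-\zeta_t\|\le(1-\eta_t/H)\|e_{t-1}-\zeta_{t-1}\|+\eta_t\|\zeta_{t-1}\|.$$
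For $\tau_t\ge\tau_T/2$ it follows that $\|e_t\|\lesssim He^{-L}+H\sqrt{\eta_1L}\lesssim L^{3/2}vH^{1/4}$. Combining this with (8)–(10) proves the lemma. ∎

### B.4 Proof of Lemma 4

Let $X$ and $\xi$ be the actual error path and its input, extended by zero to negative times. Set $n=\lceil L\sqrt H\rceil$.

**Step 1: the final noise.** During the last $4n$ units of time, (1) and (5) give $\eta_t\lesssim L^2\sqrt H/T$, and Lemma 3 gives $\|\Delta_t\|\le1$. There, the conditional variance of $(P_i-P)V_{i-1}$ is at most $2\varsigma^2$. Apply (T3) to (4), with indicators as above. Older terms contribute $O(He^{-n})$. We obtain
$$|\xi(\tau)|\le a_1\varsigma\quad\text{for }\tau\ge\tau_T-3n,\qquad\text{where }a_1H\lesssim L^{3/2}v.\tag{11}$$
Fix a sample path on which these bounds hold. Expectations below are over auxiliary standard exponential variables $U_k,U_k'$.

**Step 2: coupling two times.** Equation (3) reads $X(\tau)=\xi(\tau)+\mathbb E\,\mathcal NX(\tau-U_1)$. Start from $p_0=\tau_T$ and $q_0=\tau_T-x$, with $0\le x\le n$, and set
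$$q_k=q_{k-1}-U_k',\qquad p_k=\begin{cases}p_{k-1}-U_k,&U_k<p_{k-1}-q_{k-1},\\ q_k,&\text{otherwise.}\end{cases}$$
By memorylessness, both points take standard exponential steps. Hence $\mathbb E(p_k-q_k)=x$.

Let $S_k=\sum_{i\le k}(U_i'-U_i)$. On $\{p_k>q_k\}$ we have $p_k-q_k=(x+S_k)_+$. This event and this variable are both increasing in the $U_i'$ and decreasing in the $U_i$. Harris's correlation inequality gives
$$x\ge\mathbb P(p_k>q_k)\,\mathbb E(x+S_k)_+\gtrsim\sqrt k\,\mathbb P(p_k>q_k).\tag{12}$$

**Step 3: expanding the difference.** Let $M_k$ be the matrix constructed in Appendix B.1 for $X(p_k)$ and $X(q_k)$. Iterating (3) gives
$$X(p_0)-X(q_0)=\mathbb E\sum_{k<n}M_1\cdots M_k\big(\xi(p_k)-\xi(q_k)\big)+\mathbb E\,M_1\cdots M_n\big(X(p_n)-X(q_n)\big).$$
The event $q_n<\tau_T-3n$ contributes $O(nHe^{-cn})\le v$.

Outside that event, Lemma 1 telescopes to $\sum_{k<n}M_1\cdots M_k\varsigma^2\le7H^2$. By Cauchy–Schwarz, (11) and (12), each block $2^j\le k<2^{j+1}$ contributes at most
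$$\mathbb P(p_{2^j}>q_{2^j})\cdot2a_1\sqrt{7H^2\,2^j}\lesssim a_1Hx .$$
There are $O(L)$ blocks, and $k=0$ contributes $O(a_1H)$. By Lemma 3 and (12), the terminal term is
$$\lesssim L^{3/2}v\big(H^{1/4}x/\sqrt n+x\big).$$
Therefore $\|X(\tau_T)-X(\tau_T-x)\|\lesssim L^{5/2}v(1+x)$ for $0\le x\le n$. Finally, (3) implies
$$\|\mathcal TQ_T-Q_T\|\le\|\xi(\tau_T)\|+\mathbb E\|X(\tau_T)-X(\tau_T-U_1)\|\lesssim L^{5/2}v.\qquad∎$$

## Appendix C. Lower bound (Theorem 2)

### C.1 Proof of Lemma 5

**Case 1: small learning rates.** Suppose that $\tau_T<H/16$. Take a state where the maximizer has two actions. Action 1 has reward $\frac12$ and leads to $\odot$. Action 2 has reward $1$, moves to $\ominus$ with probability $4/H$, and otherwise loops. Always playing action 2 is worth $H/(1+4\gamma)\le H/3$, a loss of at least $H/6$.

We have $Q_t(1)=b_t$. The deficit $Y_t=2b_t-Q_t(2)$ is nonnegative and satisfies
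$$\mathbb EY_t\le\mathbb EY_{t-1}+8\eta_tb_T/H.$$
Thus $\mathbb EY_T\le b_T/2$. By Markov's inequality, action 2 is strictly preferred with probability at least $1/2$.

**Case 2: large learning rates.** Suppose that $\tau_T\ge H/16$, and fix $t$ with $\tau_t\ge\tau_T-H/32$. Take a state with actions *stay* and *go*. Staying is a self-loop with offset $-2\varepsilon/H$, so choosing it loses $2\varepsilon$. Going passes through $k\ge0$ one-action states and then moves to $\oplus$ or $\ominus$ with equal probability.

Let $\chi_i=\pm1$ be the sampled outcomes of this last move. Let $N_i$ be a sum of independent Bernoulli variables with means $\eta_{i+1},\dots,\eta_T$, and put $a_{i,k}=\gamma^k\mathbb P(N_i=k)$. Expanding the filters and using $V\ge Q(\text{go})$ gives
$$Q_T(\text{stay})-Q_T(\text{go})\ge-\frac{2\varepsilon}H+\sum_ic_i\chi_i,\qquad c_i=\gamma\eta_ib_{i-1}(a_{i,k+1}-a_{i,k}).\tag{13}$$
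The mean and variance of $N_t$ are at most $H/32$. By Chebyshev's inequality, $a_{t,k}\gtrsim H^{-1/2}$ for some $k\le H$. Since $\sum_ka_{t,k}\le1$, this value halves within $O(\sqrt H)$ further indices. So some $k=O(H)$ has $a_{t,k}-a_{t,k+1}\gtrsim1/H$, and then $|c_t|\gtrsim\eta_t$.

By symmetry, the sum in (13) is at least $|c_t|$ with probability at least $1/4$. If $\eta_t>C/H$ for a large constant $C$, staying is strictly preferred on this event. ∎

### C.2 Preliminary calculations

**Envelopes.** We use three elementary facts and their counterparts for $F_{[r]}$.

- **(E1)** $(F^{[r]})^{[r']}\le F^{[r+r']}$.
- **(E2)** $F^{[r]}(x)$ is the least value at $x$ of an affine majorant of $F$ on $[x-r,x+r]$. The slope of an optimal majorant lies between the extremes of $F'$ on that interval.
- **(E3)** Suppose that $G$ is formed from functions $F(\cdot+u)+\text{const}$ with $|u|\le r$ by averages, suprema and infima. Then $G'(x)$ lies between the extremes of $F'$ on any neighborhood of $[x-r,x+r]$.

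The first follows by adding the two centered displacements. The second is the supporting-line description of the concave envelope. The third follows by comparing difference quotients.

**Filters.** The filter $\mathsf E$ averages over a backward jump from $\tau_t$ to $\tau_{i-1}$, taken with probability $\eta_i\prod_{j=i+1}^t(1-\eta_j)$. Extend the grid by setting $\eta_i=1$ for $i\le0$, and extend all inputs by zero.

The mean jump satisfies $m_t=\eta_t+(1-\eta_t)m_{t-1}$, so it is exactly $1$. A jump exceeds $x$ with probability at most $e^{1-x}$. Consequently, the sum $S_j$ of $j$ successive jumps lies in $[j/2,2j]$ except with probability $O(e^{-cj})$.

Let $\mathsf E_y$ be the filter with rates $\eta_t/y$, for $y>1$. Its mean jump is $y$ and its tail is at most $e^{(1-x)/y}$. Substitution in the recursions shows that
$$\mathsf E\mathsf E_y=\mathsf E_y\mathsf E=(y\mathsf E_y-\mathsf E)/(y-1).$$

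Signals are bounded by $H$, so jumps that leave the windows have negligible effect. Replacing $\gamma F$ by $F$ costs $O(A/H)$ when $|F|=O(A)$. For $F\in\mathcal K(O(1))$, (E2) therefore gives
$$f\le F\ \Longrightarrow\ \mathsf E(o+\gamma f)\preceq o+F^{[\rho]}(\cdot-1),\tag{14}$$
and the corresponding lower bound. At time $\tau$, this uses the bound on $f$ only on $[\tau-\rho,\tau]$.

**Holds.** Without discounting, a hold with input $X$ has output $\sup_j\mathbb E[X(\tau-S_j)+\lambda j]$. Here $1\le j\le J$, and the decision to exit is made before the last jump. Optional stopping gives $\mathbb Ej=\mathbb ES_j$.

Except with negligible probability, $S_J\le2J$. Likewise, exiting as soon as the elapsed time reaches $u_0\le J/3$ gives $S_j\in[u_0,u_0+\rho]$. Hence, for $|X|=O(A)$, the input $f$ and output $y$ satisfy
$$f\le X\ \Longrightarrow\ y(\tau)\preceq\sup_{0\le u\le2J}\{X(\tau-u)+\lambda u\},\tag{15}$$
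$$f\ge X\ \Longrightarrow\ y(\tau)\succeq\sup_{0\le u_0\le J/3}\ \inf_{u_0\le u\le u_0+\rho}\{X(\tau-u)+\lambda u\}.\tag{16}$$

**Generators.** A square matrix with constant diagonal and constant off-diagonal entries has value equal to its row average. The $R\times R$ state therefore applies the linear filter $(1-R'/H)\mathsf E_{R'}$, where $1/R'=1-\gamma+\gamma/R$.

Let $\chi_j\in\{0,\pm1\}$ record the sampled moves of line $j$ to $\oplus$ or $\ominus$. Define
$$\xi_j=\gamma^2(1-R'/H)\,\mathsf E^2\mathsf E_{R'}(b\chi_j),\qquad c=\max\Big\{0,\ \min\big\{h,\ \min_{j\ge1}\xi_j-h\big\}\Big\}.$$
The *pulse* $c$ takes values in $[0,h]$ and does not depend on the input $f$. Up to a negligible error, the output is
$$x=\max\Big\{y_0,\ \min\big\{y_0+h,\ \min_{j\ge1}(y_j+\xi_j-h)\big\}\Big\},$$
where
$$y_j=\gamma^{\rho+2}(1-R'/H)\,\mathsf E^2\mathsf E_{R'}\big[(1-|\chi_j|)\mathsf E^\rho f\big].$$

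By (6) and Bernstein's inequality, $\mathsf E|\chi_j|\le2p+w/H$ during the last $H/40$ units of time, except with negligible probability. The filter $\mathsf E^{\rho+2}\mathsf E_{R'}$ has mean delay $D=\rho+2+R'$, and its delay lies in $[1,w]$ except with negligible probability. Thus, for $F\in\mathcal K(O(1))$,
$$f\le F\ \Longrightarrow\ x\preceq F^{[w]}(\cdot-D)+c,\qquad f\ge F\ \Longrightarrow\ x\succeq F_{[w]}(\cdot-D)+c.\tag{17}$$

### C.3 Pulses are short and available at every time

**Lemma 7.** *Suppose that $p\ge H^{\beta/2-1}$, that $1/h$ is polynomially bounded, and that $pH^2n/(RT)\ge H^\beta h^2$. For every constant $k$, there is $q=O(\log H)$ such that $N=\lceil3^qH\rceil$ independent generators satisfy the following with probability at least $1-H^{-k}$.*

*(i) Each pulse vanishes outside some interval of length $w$.*

*(ii) On every interval of length $3\rho$ in $[\tau_T-H/64,\tau_T-n]$, some pulse is identically $h$.*

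*Proof.* Take two grid times more than $w$ apart. At the later time, the samples up to the earlier time contribute less than $h$ to $\xi_j$. If $c>0$ at both times, then for each line two independent symmetric variables are positive: the earlier value of $\xi_j$, and the contribution of the fresh samples to its later value. This has probability at most $4^{-q}$. So (i) fails with probability at most $N(T+1)^24^{-q}$, which is below $H^{-k}/2$ for a suitable $q=O(\log H)$.

For (ii), take a grid time $\tau_t$ between $\rho$ and $\rho+1$ before the interval. Monotonicity of the rates gives $\eta_t\ge(\tau_T-\tau_t)/T\ge n/T$. For one line, write
$$\zeta=\mathsf E_{R'}(b\chi),\qquad\zeta(\tau_t)=\sum_{i\le t}k_i\chi(i),\qquad k_i=\frac{\eta_ib_{i-1}}{R'}\prod_{j=i+1}^t\Big(1-\frac{\eta_j}{R'}\Big).$$
The preceding $R$ units of time alone give
$$\bar\sigma^2:=\operatorname{Var}\zeta(\tau_t)\gtrsim pH^2\eta_t/R\ge H^\beta h^2 .$$

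Weights older than $w$ are negligible. By (6) and monotonicity, each remaining weight $k_i$ is preceded by $\Omega(H)$ weights that are at least a constant times $k_i$. Hence $\max_ik_i/\bar\sigma\lesssim(pH)^{-1/2}=o(1)$. The Berry–Esseen theorem gives
$$\mathbb P\big(\zeta(\tau_t)\ge\bar\sigma/10\big)\ge0.46-o(1).$$

During the next $5\rho$ units, this value decays by a factor $1-o(1)$, and the fresh terms have total variance $O(pH^2\eta_t\rho/R^2)=o(\bar\sigma^2)$. By Kolmogorov's maximal inequality, $\zeta\ge\bar\sigma/40$ throughout these units with probability at least $1/3$. In that case $\xi_j\ge2h$ on the interval.

All $q$ lines succeed with probability at least $3^{-q}$. So (ii) fails with probability at most $T(1-3^{-q})^N\le Te^{-H}$. ∎

The lemma applies to every generator in a relay, with $n=n(s)$. Indeed,
$$\frac{pH^2n}{RT}\ge\frac{\varepsilon^2H^{-5/2+15\beta/2}}R,\qquad\text{whereas}\qquad H^\beta h^2\lesssim\varepsilon^2w^4H^{-5/2+7\beta}.$$

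### C.4 Proof of Lemma 6

We use induction on $\ell$. Level $0$ is (14), with $D_0=1$. For $\ell\ge1$, set
$$D_\ell=KD_{\ell-1}+2U+D+2.$$
Choose $q$ and $N$ by Lemma 7. There are then polynomially many sub-relays. Build each with a failure probability small enough for a union bound. Since the number of levels is constant, the total size is polynomial. We work on the intersection of all these events.

**Step 1: the chain of sub-relays.** Suppose that the output of hold $(i,\lambda)$ is bounded above by $G\in\mathcal K(C_0a/3)$. By (E3), every $G^{[r]}+o(A)$ with $r\le U/2$ belongs to $\mathcal K(C_0a)$. Apply the induction hypothesis $K$ times, followed by (14), and use (E1) with $3Kw+\rho\le U/2$. The minimizer's entry for $\lambda$ at time $\tau$ is then
$$\preceq G^{[U/2]}(\theta+2U)-2\lambda U-h,\qquad\theta:=\tau-KD_{\ell-1}-1-2U.\tag{18}$$
A lower bound $G$ gives the reverse inequality with $G_{[U/2]}$.

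**Step 2: the upper bound.** Let $f\le F$ and $F_1=F^{[w]}(\cdot-D)$. Fix $i$, and let $I$ be an interval of length $w$ outside which pulse $i$ vanishes. By (17), the output of generator $i$ is $\preceq F_2$, where
$$F_2=F_1+\big(h-2\kappa\operatorname{dist}(\cdot,I)\big)_+.$$
By (15), the output of the hold is $\preceq G:=\sup_{0\le u\le2J}\{F_2(\cdot-u)+\lambda u\}$. By (E3), $G\in\mathcal K(C_0a/3)$ for a large universal $C_0$.

Put $m=F_1^{[w]}(\theta)$, and let $\lambda_0$ be the slope from (E2). The derivative $F_1'$ varies by at most $\kappa$ on $[\theta-2J,\theta+2J]$. Hence
$$F_1(\theta+u)\le m+\lambda_0u+\kappa(|u|-w)_+\qquad(|u|\le2J).$$
We claim that some $\lambda$ satisfies
$$F_2(\theta+u)\le m+h+\lambda u\qquad(|u|\le2J).\tag{19}$$

- If $\theta\in I$, take $\lambda=\lambda_0$. The term added to $F_1$ is at most $h-2\kappa(|u|-w)_+$.
- If $I$ lies to the right of $\theta$, take $\lambda=\lambda_0+\kappa$. The added term is at most $h$ for $u\ge0$, and at most $h-2\kappa|u|$ for $u<0$.
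- If $I$ lies to the left of $\theta$, take $\lambda=\lambda_0-\kappa$, by symmetry.

Rounding $\lambda$ to an available action costs $O(A/H)$. By (19), $G(\theta+x)\le m+h+\lambda x$ for $|x-2U|\le U/2$. So (18) shows that the minimizer's signal is $\preceq m\le F^{[2w]}(\tau-D_\ell+1)$.

This holds for every $i$ and throughout the window. Applying (14) at the output state proves the upper bound.

**Step 3: the lower bound.** Let $f\ge F$ and $F_1=F_{[w]}(\cdot-D)$. Suppose that pulse $i$ equals $h$ on $[\theta-\rho,\theta+\rho]$. Put $m=(F_1)_{[\rho]}(\theta)$, with supporting slope $\lambda_0$. Then
$$F_1(\theta+y)\ge m+\lambda_0y-\kappa(|y|-\rho)_+\qquad(|y|\le2J).$$
Fix any action $\lambda$, and let $G$ be the right side of (16) with $X=F_1$. Since $c\ge0$, the output of the hold is $\succeq G$.

For $x\in[U,3U]$ and $y=x-u$,
$$F_1(\theta+x-u)+\lambda u\ge m+\lambda x-(\lambda-\lambda_0)y-\kappa(|y|-\rho)_+.\tag{20}$$
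Choose $u_0\in\{x-\rho,x\}$ so that $(\lambda-\lambda_0)y\le0$ for all $u\in[u_0,u_0+\rho]$. This shows that $G(\theta+x)\ge m+\lambda x$. The pulse equals $h$ at all these times, so the output of the hold at $\theta+x$ is also $\succeq m+\lambda x+h$.

Let $\psi$ be the trapezoid that vanishes at $U$ and $3U$ and equals $1$ on $[3U/2,5U/2]$. Define
$$\widetilde G(\theta+x)=\max\{G(\theta+x),\ m+\lambda x+h\psi(x)\}\quad\text{for }x\in[U,3U],$$
and $\widetilde G=G$ elsewhere. This function is continuous, and the output of the hold is $\succeq\widetilde G$. We check that $\widetilde G\in\mathcal K(C_0a/3)$.

- Suppose that $|\lambda-\lambda_0|\ge121\kappa$. Choose $u_0\in\{0,4U\}$ in (20) so that $(\lambda-\lambda_0)y\le0$ and $|y|\ge U/2$. Then $G(\theta+x)\ge m+\lambda x+60\kappa U=m+\lambda x+h$. So $\widetilde G=G$, and (E3) applies.
- Otherwise, both functions in the maximum have slopes within $O(\kappa)$ of $\lambda_0$ on $[U,3U]$. Together with (E3) for $G$, this gives the claim.

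By the lower version of (18), every entry of the minimizer in branch $i$ is $\succeq m\ge F_{[2w]}(\tau-D_\ell+1)$.

Now fix an output time $\tau$ and the corresponding $\theta$. The $K$ sub-relays contain at most $KD_{\ell-1}$ generators on any path. Hence $[\theta-2\rho,\theta+\rho]$ lies in the range covered by Lemma 7(ii), and some pulse $i$ equals $h$ on it. For this $i$, the preceding bound holds at all times in $[\tau-\rho,\tau]$. Applying (14) to the maximizer's action $i$ completes the induction. ∎

### C.5 Putting everything together

Attach the following to the level-$k_\star$ relay.

- At its input, attach a hold of slope $0$ and length $12W$. This hold leads to a *seed* generator with height $A$, leak $1$ and input $\odot$.
- At its output, attach a root state where the maximizer has two actions. *Go* leads to the relay through $\rho$ one-action states. *Stay* is a self-loop with offset $-A/(100W)$.

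The seed satisfies the conditions of Lemma 7 with $n=K^{k_\star}$, because
$$H^2n/(RT)\ge\varepsilon^2H^{-3/2+7\beta}/R\ge H^\beta A^2.$$
Take as many disjoint copies of the whole game as that lemma prescribes, with relays reliable enough for a union bound. The total size is polynomial.

Put $\theta=\tau_T-D_{k_\star}-26W$. With probability $1-o(1)$, all relays satisfy Lemma 6, and in some copy the seed pulse equals $A$ on $[\theta-\rho,\theta+\rho]$ and vanishes after $\theta+w$. Consider that copy.

**The signal at the root.** By (15) and (16), the relay's input satisfies $0\preceq f\preceq A$. In addition, $f\succeq A$ on $[\theta+W,\theta+3W]$, and $f\preceq0$ after $\theta+25W$.

Choose $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $[-1,1]$, and has $|\phi'|\le4$ and $|\phi''|\le16$ almost everywhere. Then
$$A\,\phi\Big(\frac{\tau-\theta-2W}W\Big)\ \preceq\ f(\tau)\ \preceq\ A-A\,\phi\Big(\frac{\tau-\theta-26W}W\Big).$$
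Both bounds belong to $\mathcal K(16)$. Apply Lemma 6, and then the $\rho+1$ filters leading to the root, whose total delay lies in $[1,w]$ except with negligible probability. We obtain
$$Q_t(\text{go})-b_t\ge A-o(A)\quad\text{if }|\tau_t-(\tau_T-24W)|\le W/4,\qquad Q_T(\text{go})-b_T\le o(A).$$

Since $V_t\ge Q_t(\text{go})$, the entry $y_t=Q_t(\text{stay})-b_t$ is at least $A-o(A)$ near time $\tau_T-24W$. Since also $V_t\ge Q_t(\text{stay})$,
$$y_t\ge(1-\eta_t/H)\,y_{t-1}-\eta_tA/(100W).$$
It follows that $y_T>A/2$. Thus $\mu_T$ stays at the root with probability one.

**The resulting loss.** Staying forever is worth $H/2-HA/(100W)$. After going, moves to $\oplus$ and $\ominus$ are equally likely. The absolute offsets along any path sum to
$$O\big(wH^{1-\beta}A/W+A\big)=o(HA/W).$$
The value of the root is therefore at least $H/2-o(HA/W)$, and
$$\mathsf{gap}(\mu_T,\nu_T)\ge\frac{HA}{200W}\ge\frac{\varepsilon H^\beta}{400}>\varepsilon .\qquad∎$$

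## Appendix D. Conventional learning rates (Theorem 3)

**Part (a).** The constant rate satisfies (5), so Lemma 3 applies. Applying (T3) to (4) gives $\|\xi(\tau_T)\|\lesssim H\sqrt{\eta_1L}$. The first inequality in the last display of Appendix B.4 then yields
$$\|\mathcal TQ_T-Q_T\|\lesssim L^{3/2}H^{3/2}/\sqrt T.$$
The claim follows from (2).

**Part (b).** Use the effective time of Section 4.3. By Case 1 of Appendix C.1, we may assume $\tau_T\ge H/16$. Since $t\eta_t$ is nondecreasing,
$$\eta_T\ge\frac H{16T(1+\log T)}.$$
Use (13) with $k=0$. If $\tau_T-\tau_i\le1/4$, then $a_{i,0}\ge3/4$ and $a_{i,1}\le1/4$, so $|c_i|\gtrsim H\eta_i$. The rates of these indices sum to at least $1/4$. Hence $\sum_ic_i^2\gtrsim H^2\eta_T$.

By the Paley–Zygmund inequality and symmetry, $\sum_ic_i\chi_i\ge\frac12(\sum_ic_i^2)^{1/2}$ with probability at least $3/32$. For small $c$, this exceeds $2\varepsilon/H$. On that event, staying is strictly preferred and loses $2\varepsilon$. ∎
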